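# The Reach of Generate-and-Select: A Sharp Ceiling for LLM Search with Top-k Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Many optimizers built on large language models (LLMs) prompt the model with the $k$ best candidates found so far. We determine how far such a loop can climb. Suppose the objective has a Gaussian process prior with variance at most $\kappa^2$, evaluations carry Gaussian noise of variance $\sigma^2$, and $r$ candidates are generated for each of $T$ evaluations. We prove that no generator and no acquisition rule can exceed the best prior mean by more than
$$(1+o(1))\,\frac{2k\kappa^2}{\sigma}\,\log(rT)\sqrt{2\log T},$$
whatever the kernel and the domain. Thompson sampling with random mutations attains this value, including the constant. The ceiling comes from a sharp threshold: improvements of size $a$ can be sustained only when $a$ exceeds $\sigma/(k\sqrt{2\log T})$. It persists for exactly evaluated objectives with a rough component. As a consequence, every top-$k$ method needs a budget of $\exp(\Omega((d/k^2)^{1/3}))$ on a linear problem over $\{0,1\}^d$. Once the most recently evaluated point is added to the prompt, Thompson sampling needs only $\widetilde O(d^2)$ evaluations.

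## 1. Introduction

LLMs are now widely used to propose candidates for expensive discrete optimization problems. Some methods rely on prompting alone (Yang et al., 2024). Others let a Bayesian optimization (BO) surrogate choose the prompt or update the model (Agarwal et al., 2025; Menet et al., 2026). The generate-and-select (GaS) framework of Sharma et al. (2026) lies in between. Its generator sees the $k$ best evaluated points, proposals accumulate in a pool, and an acquisition rule chooses from that pool. Earlier work is reviewed in Appendix A.

Sharma et al. ask how far this decoupled design can go, and attribute much of its success to the effective search space that the generator defines. Their experiments show that feedback through the prompt matters, but their regret bound cannot measure it. The bound requires the best reachable point to be proposed with probability $p_{\mathrm{dis}}$ from the first iteration onward. If all of $\{0,1\}^d$ is reachable and the optimum is uniformly distributed, this forces $p_{\mathrm{dis}}\le r2^{-d}$.

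We therefore ask: *how much can any generator gain from a top-$k$ context, and does standard BO realize that gain?*

We answer both parts exactly, to first order. The generator learns only when its context changes, and one change conveys about $\log(rT)$ nats. Each change also raises the scores that later candidates must beat, because a noisy winner overshoots the score it replaces. Further changes must then be paid for with real improvement. The price of $m$ changes grows linearly in $m$, while the improvement they can support grows as $\sqrt m$. Progress ends where these curves meet.

**Contributions.**

- We prove a ceiling that holds for every generator, acquisition rule and Gaussian process prior, and we show that GaS with Thompson sampling attains it (Section 3.1).
- We identify the critical step size that separates stalling from sustained progress. This replaces $p_{\mathrm{dis}}$ by a local, context-dependent condition (Section 3.2).
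- We show that one additional exemplar removes the obstruction, reducing a stretched-exponential budget to a polynomial one (Section 3.3).

All proofs are in Appendices B and C.

## 2. Problem setting

**Objective and prior.** We maximize a function $f$ on a finite set $\mathcal X$. At iteration $t\le T$ we evaluate $x_t$ and observe $y_t=f(x_t)+\varepsilon_t$. The noise $\varepsilon_t\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $f$ and of the past.

All probabilities are conditional on the warm start and on whatever the LLM knows about the task. The remaining uncertainty satisfies the following condition.

**Assumption 1** (Prior tails). *For all $x\in\mathcal X$ and $v>0$, $\mathbb P(f(x)>v)\le e^{-v^2/(2\kappa^2)}$.*

This holds for every Gaussian process (GP) with variances at most $\kappa^2$, once values are shifted so that the largest prior mean is zero.

**Archive.** The archive has $k$ slots, each holding an *exemplar* and its *score*. It begins with a warm start whose scores are at least $-B$, where $B\ge0$. Under the *top-$k$ rule*, $(x_t,y_t)$ replaces the entry with the lowest score if $y_t$ is larger than that score. We call a replacement a *change*.

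More generally, an archive is *elitist* if it designates at most one slot before seeing $y_t$, and overwrites that slot exactly when $y_t$ exceeds its score. Examples include keeping the $k$ distinct inputs with the best observations, and keeping the best entry in each of $k$ cells (Mouret and Clune, 2015).

**Generator.** The generator is an arbitrary randomized map from the archive, scores included, to a batch of $r$ candidates. It is called at the start of each iteration, with fresh randomness independent of $f$. The pool $\mathcal X_t$ consists of the warm-start exemplars and the first $t$ batches.

**Acquisition rule.** The acquisition rule selects $x_t\in\mathcal X_t$. Batch evaluation is the special case in which the rule ignores some generator calls. We write
$$b_t=\max_{x\in\mathcal X_t}f(x),\qquad V_t=\max_{s\le t}f(x_s)\le b_t,\qquad R_{\mathrm{sel}}=\mathbb E\sum_{t=1}^T\big(b_t-f(x_t)\big).$$
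The last quantity is the selection error of Sharma et al.

**Key quantities.** Let $N=rT$. The *critical step* and the *ceiling* are
$$a_T=\frac{\sigma}{k\sqrt{2\log T}},\qquad v_T=\frac{2\kappa^2\log N}{a_T}.$$
In asymptotic statements, $T\to\infty$ with $\sigma,\kappa,B$ fixed. Unless stated otherwise, $k\le T^{o(1)}$ and $r\le T^{O(1)}$. The domain, prior, generator and acquisition rule may depend on $T$. "With high probability" means with probability tending to one, and $\gamma\in(0,1)$ is an arbitrary constant.

## 3. Main results

### 3.1. The ceiling

**Theorem 1** (Ceiling). *Suppose Assumption 1 holds. Consider any elitist archive, any generator, and any acquisition rule, even one that knows $f$. For $\delta\in(0,1/2]$ and $v>0$, let*
$$z=\sqrt{2\log(T/\delta)},\quad \lambda=\frac{z+1/z}{\sigma},\quad Y=k\lambda(v+B+\sigma z),\quad m=(z+\sqrt Y)^2+1.$$
*Then*
$$\mathbb P(b_T>v)\le2\delta+\exp\Big(m\log\big(Y(k+mN)\big)-\frac{v^2}{2\kappa^2}\Big).\tag{1}$$
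*In particular, with high probability,*
$$b_T\le(1+\gamma)v_T.$$
*For arbitrary $k,r\le T$, we have $b_T\le Ck(\kappa^2/\sigma)\log^{3/2}T$ with high probability, where $C$ is an absolute constant.*

The ceiling is attained on a standard model of sequence design. An *additive instance* has
$$\mathcal X=\{0,\dots,A-1\}^d,\qquad f(x)=\frac{\kappa}{\sqrt d}\sum_{i=1}^d\theta_{i,x_i},$$
where $\theta_{i,0}=0$ and the other weights are independent standard normals. This is a centered GP with variances at most $\kappa^2$. The warm start is $k$ copies of the zero word, each with score zero.

The generator *block mutation* divides the positions into blocks of length $w$. For each proposal independently, it picks an exemplar and a block uniformly at random, and overwrites the block with uniform symbols.

**Theorem 2** (Attainment). *There are additive instances and block lengths for which GaS with the top-$k$ rule, block mutation and Thompson sampling satisfies, with high probability,*
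$$(1-\gamma)v_T\le V_T\le\max_{\mathcal X}f\le v_T.$$
*These instances have $\log|\mathcal X|\ge(1-\gamma)v_T^2/(2\kappa^2)$.*

**Interpretation.** By a union bound, $N$ proposals made without feedback reach at most $(1+o(1))\kappa\sqrt{2\log N}$. Top-$k$ feedback raises the attainable order from $\log^{1/2}T$ to $k\log^{3/2}T$, and no further. A stronger model, revealed scores or a perfect surrogate cannot increase the leading constant.

The two theorems also give the size of the effective search space. As $A\to\infty$, an additive instance has optimum $(1+o(1))\kappa\sqrt{2\log|\mathcal X|}$. The largest such instances that can be solved near-optimally therefore have
$$\log|\mathcal X|=(4+o(1))\Big(\frac{k\kappa}{\sigma}\Big)^2\log^2(rT)\,\log T.$$

Limited coupling does not escape the ceiling. Suppose the surrogate chooses among $Q$ prompts at each iteration, for instance by choosing which archive entries to display. Then Theorem 1 applies with $rQ$ in place of $r$, since one could generate all $Q$ batches.

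**Exact evaluations.** An unpredictable component of a deterministic objective has the same effect as noise, and averaging repeated evaluations cannot remove it. Let the objective be $F=f+W$, where $f$ satisfies Assumption 1. Outside the warm start, let the values $W(x)$ be independent $\mathcal N(0,\sigma^2)$ variables, independent of $f$. Every Gaussian prior with covariance matrix $\succeq\sigma^2I$ has such a decomposition.

**Corollary 3** (Rough objectives). *Suppose evaluations return $F(x)$ exactly, and evaluating a known point leaves the archive unchanged. For every elitist archive, generator and acquisition rule, with high probability all newly observed values are at most $(1+\gamma)v_T$. For some prior, generator and acquisition rule, the top-$k$ rule attains $\Omega(v_T)$ with high probability.*

### 3.2. The critical step size

We now fix the objective and describe when the loop makes progress.

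**Assumption 2** (Local improvement). *There are a goal set $\mathcal A\subseteq\mathcal X$ and numbers $a,p>0$ with the following property. For every context and every exemplar $x\notin\mathcal A$ in it, the next batch contains a point of value at least $f(x)+a$ with probability at least $p$.*

**Theorem 4** (Sharp threshold). *Let $f$ be deterministic, let the warm-start values and scores lie in $[-B,B]$, and use the top-$k$ rule.*

1. *Suppose no proposal exceeds the best value among the current exemplars by more than $(1-\gamma)a_T$. Then $b_T=O(\sqrt{\log T})$ with high probability, for every acquisition rule.*
2. *Suppose Assumption 2 holds with $a\ge(1+\gamma)a_T$ and $p\ge T^{-1+c}$, for a constant $c\in(0,1)$. If $R_{\mathrm{sel}}\le T^{1-c}$ and $\max f\le T^{o(1)}$, then with high probability a point of $\mathcal A$ is evaluated.*

**Interpretation.** Solving $a=a_T$ for $T$ gives the critical budget $\exp(\sigma^2/(2k^2a^2))$ for steps of size $a$. Below the threshold, the loop stalls at the scale of the largest noise term, even if every proposal is an improvement. Above it, rare improvements and a polynomially sublinear selection error are enough.

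### 3.3. Adding the latest point

Now display the most recently evaluated point as an extra exemplar, whatever its score. The method remains decoupled, since the prompt still depends only on the observed data.

**Proposition 5** (No threshold). *Let $f$ be deterministic with range $\Delta=\max f-\min f$, and suppose Assumption 2 holds for the enlarged context. Then*
$$\mathbb E\,\#\{t<T:x_t\notin\mathcal A\}\le\frac2a\Big(R_{\mathrm{sel}}+\frac\Delta p\Big).$$

**Corollary 6** (Separation). *Consider the additive instance on $\{0,1\}^d$, with $d,T\to\infty$. Each of the following holds with high probability.*

1. *If $k,r\le T\le\exp(c(d/k^2)^{1/3})$, for a suitable $c=c(\sigma,\kappa)>0$, then $V_T\le\frac12\max f$. This holds for every elitist archive, generator and acquisition rule.*
2. *If $k=\lceil\sqrt d\rceil$, $r=1$, and $T$ grows faster than every polynomial in $d$, then the top-$k$ rule with single-site mutation ($w=1$) and Thompson sampling gives $V_T\ge(1-\gamma)\max f$.*
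3. *If $k$ is fixed, $r=1$, $T=\lceil d^2\log^3d\rceil$, and the latest point is added to the context, then the same generator and acquisition rule give $f(x_t)\ge(1-\gamma)\max f$ in all but $o(T)$ iterations.*

An elitist context thus needs about $\sqrt d$ exemplars on this problem. Two suffice if one of them is the latest point.

## 4. Conclusion

We determined the reach of top-$k$ generate-and-select, with its leading constant. Thompson sampling already attains the ceiling. The limit comes from admitting exemplars by score alone, and a single slot that ignores scores lifts it.

The sharp statements are asymptotic and are not numerical predictions for budgets of a few hundred evaluations. They require noise or roughness, and they bound only the gain beyond the LLM's prior knowledge. For archives that average repeated evaluations, only the rough case is covered. We do not know whether noisy expected improvement attains the ceiling, or what the exact constant is in Corollary 3.

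## References

D. Agarwal, M. G. Arivazhagan, R. Das, S. Swamy, S. Khosla, and R. Gangadharaiah. Searching for optimal solutions with LLMs via Bayesian optimization. In *ICLR*, 2025.

D. V. Arnold and H.-G. Beyer. Local performance of the (1+1)-ES in a noisy environment. *IEEE Transactions on Evolutionary Computation*, 6(1), 2002.

A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. In *ICML*, 2015.

A. Brandenberger, I. Doron-Arad, and E. Mossel. Genetic algorithms with optimization guided operators. *arXiv:2606.12279*, 2026.

C. Doerr and J. Lengler. Introducing elitist black-box models: When does elitist selection weaken the performance of evolutionary algorithms? *arXiv:1508.06802*, 2015.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NeurIPS*, 2015.

K. Fackeldey and C. Schütte. Closed-loop generative selection: Convergence, memory, and noisy oracles. *arXiv:2607.22211*, 2026.

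T. Friedrich, T. Kötzing, F. Neumann, and A. Radhakrishnan. Theoretical study of optimizing rugged landscapes with the cGA. In *PPSN*, 2022.

L. Hu and Y. Tang. The winner's curse in LLM self-improvement loops: Selection noise, lock-in, and acceptance rules. *arXiv:2610.09239*, 2026.

J. Lengler, L. Schiller, and O. Sieberling. Plus strategies are exponentially slower for planted optima of random height. In *GECCO*, 2024.

X. Li. Verifier noise is a temperature: Testing tilt predictions in finite-budget LLM-guided search. *arXiv:2611.09699*, 2026.

N. Menet, A. Terzic, M. Hersche, A. Krause, and A. Rahimi. Thompson sampling via fine-tuning of LLMs. In *ICLR*, 2026.

J.-B. Mouret and J. Clune. Illuminating search spaces by mapping elites. *arXiv:1504.04909*, 2015.

S.-C. Park, I. G. Szendro, J. Neidhart, and J. Krug. Phase transition in random adaptive walks on correlated fitness landscapes. *Physical Review E*, 91, 2015.

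D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4), 2014.

S. Sharma, P. I. Frazier, and R. Astudillo. Generate-and-Select: A simple framework for Bayesian optimization with LLM proposals. 2026.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. In *PPSN*, 2006.

C. Yang, X. Wang, Y. Lu, H. Liu, Q. V. Le, D. Zhou, and X. Chen. Large language models as optimizers. In *ICLR*, 2024.

## A. Related work

### A.1. Theory of LLM-guided search

Sharma et al. (2026) split regret into support, discovery and selection terms, and suggest making the discovery term depend on the context. Fackeldey and Schütte (2026) give upper bounds for generative loops in terms of level-wise improvement probabilities. Proposition 5 is an argument of that classical kind. Hu and Tang (2026) study the winner's curse and lock-in in LLM loops, and Li (2026) relates verifier noise to a search temperature. Brandenberger et al. (2026) prove pool-size lower bounds for parity learning, and sharp rates for given one-dimensional Gaussian operators. Our ceiling differs in holding for all generators and all GP priors, with an optimal constant.

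### A.2. Elitist search on noisy and rugged landscapes

It is known that lucky incumbents can obstruct elitist search. Arnold and Beyer (2002) analyze this effect for the (1+1) evolution strategy. Friedrich et al. (2022) show that local search stalls under frozen noise. Lengler et al. (2024) prove superpolynomial lower bounds for the $(1+\lambda)$ algorithm on a distorted OneMax function, where its non-elitist counterpart remains efficient. Park et al. (2015) describe adaptive walks through a balance between the landscape slope and the inverse hazard rate of the noise. That balance is the antecedent of our critical step.

These are the closest precedents, and each concerns a specified search operator. Doerr and Lengler (2015) allow arbitrary elitist algorithms and obtain exponential gaps on particular noiseless function classes. We allow arbitrary operators together with a surrogate that sees all the data, and we determine the exact dependence on the archive size.

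### A.3. Information-based bounds

Bounding what an adaptive procedure can learn by counting its possible transcripts is an established idea (Teytaud and Gelly, 2006; Dwork et al., 2015). The Ladder of Blum and Hardt (2015) keeps transcripts short by reporting only improvements of a minimum size. Our proof of Theorem 1 uses this idea. Here the noise imposes an average minimum step, and the length of the transcript is bounded jointly with the value reached.

## B. Acquisition rules

Thompson sampling draws a function from the GP posterior and selects its maximizer over $\mathcal X_t$, with fixed tie-breaking. We need an explicit form of a standard bound (Russo and Van Roy, 2014; Sharma et al., 2026, Lemma 4).

Let $\Gamma_T$ be the maximum of $\frac12\log\det(I+\sigma^{-2}K)$ over prior covariance matrices $K$ of $T$ points, with repetitions allowed. An additive instance has rank at most $dA$, so
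$$\Gamma_T\le\tfrac12\,dA\log(1+T\kappa^2/\sigma^2).\tag{2}$$

**Lemma 7** (Selection error). *Let $f$ be a GP with variances at most $\kappa^2$, and let the context be a function of the observed data. Under Thompson sampling,*
$$R_{\mathrm{sel}}\le2\sqrt{(\kappa^2+\sigma^2)\,T\,\Gamma_T\,\big(1+\log(2(N+k))\big)}.$$

*Proof.* Condition on the history through the $t$-th batch. The generator's randomness is independent of $f$, so the posterior is the usual GP posterior, with mean $\mu_t$ and standard deviation $s_t$. The point $x_t$ is conditionally independent of $f$ and has the same law as the maximizer $x_t^*$ of $f$ over $\mathcal X_t$. The conditional selection error is therefore $\mathbb E[f(x_t^*)-\mu_t(x_t^*)]$.

For any $n$ standard normals, integrating the union bound gives $\mathbb E\max_iZ_i^2\le2+2\log(2n)$. By Cauchy–Schwarz, the conditional error is at most
$$\sqrt{\big(2+2\log(2(N+k))\big)\,\mathbb E\,s_t^2(x_t)}.$$
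Next, $s_t^2\le(\kappa^2+\sigma^2)\log(1+s_t^2/\sigma^2)$. The chain rule for determinants gives $\sum_t\log(1+s_t^2(x_t)/\sigma^2)\le2\Gamma_T$ (Srinivas et al., 2010). Summing over $t$ and applying Cauchy–Schwarz again proves the claim. □

## C. Analysis

### C.1. Setup

Let $H(u)=-\log\mathbb P(\varepsilon_t>u)$. Its derivative $H'$ is the Gaussian hazard rate, which is increasing. The Mills ratio bounds give
$$z/\sigma\le H'(\sigma z)\le(z+1/z)/\sigma\qquad(z>0).\tag{3}$$

**Lemma 8** (Overshoots). *Let $u_t\in(-\infty,\infty]$ be determined before $\varepsilon_t$ is drawn, and let $\tau_1<\tau_2<\cdots$ be the iterations with $\varepsilon_t>u_t$. The variables*
$$\xi_j=H(\varepsilon_{\tau_j})-H(u_{\tau_j})$$
*extend to an infinite sequence of independent standard exponentials.*

*Proof.* The variable $H(\varepsilon_t)$ is a standard exponential independent of the past. By memorylessness, $\xi_j$ is a standard exponential given $\tau_j=t$ and everything preceding $\varepsilon_t$, which includes $\xi_1,\dots,\xi_{j-1}$. If $\tau_j$ does not exist, use an independent exponential. □

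### C.2. Bounding the number of changes

Let $z$ and $\lambda$ be as in Theorem 1.

**Lemma 9** (Changes require progress). *For any elitist archive, the following event $\mathcal E$ has probability at least $1-2\delta$. All noise terms satisfy $\varepsilon_t\le\sigma z$, and whenever $j\ge1$ changes occur in the first $t$ iterations,*
$$j-z\sqrt j\le k\lambda\,(V_t+B+\sigma z).$$

*Proof.* The noise bound fails with probability at most $Te^{-z^2/2}=\delta$.

Apply Lemma 8 with $u_t$ equal to the designated score minus $f(x_t)$, and $u_t=\infty$ if no slot is designated. For $s\ge0$,
$$\log\mathbb Ee^{-s(\xi_1-1)}=s-\log(1+s)\le s^2/2.$$
Hence $\mathbb P(\sum_{i\le j}\xi_i<j-z\sqrt j)\le e^{-z^2/2}$. A union bound over $j\le T$ costs another $\delta$.

Outside these exceptions, (3) shows that the $i$-th change raises a score by at least $\xi_i/\lambda$. During the first $t$ iterations, each of the $k$ scores rises by at most $V_t+B+\sigma z$ in total. Comparing the two sums gives the inequality. □

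### C.3. Bounding the value of the pool

**Seeds and labels.** *Epoch $j$* consists of the iterations that begin after exactly $j$ changes. Write the generator as a measurable function of the archive and a uniform seed. Let the $s$-th call of epoch $j$ use the seed $U_{j,s}$, where $U=(U_{j,s})$ is an array of independent seeds, independent of $f$. No seed is used twice, so the law of the run is unchanged.

An *address* is either a warm-start position or a triple $(j,s,i)$, naming the $i$-th proposal of the $s$-th call of epoch $j$. Each epoch has $N$ addresses. The *label* of a change records the first address at which its candidate appeared, the slot overwritten, and the new score.

Given $U$, the first $j$ labels determine the archive in epoch $j$, and hence the candidate at each address of that epoch. The same recursion applies to any sequence $\zeta$ of $j$ labels whose $i$-th address lies in the warm start or in an epoch below $i$, whether or not $\zeta$ occurs. It assigns a candidate $X(\zeta,\alpha;U)$ to each address $\alpha$ of epoch $j$. This recursion does not involve $f$. So for fixed $\zeta$ and $\alpha$,
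$$\mathbb P\big(f(X(\zeta,\alpha;U))>v\big)\le e^{-v^2/(2\kappa^2)}.\tag{4}$$

We equip labels with counting measure on addresses and slots, and Lebesgue measure on scores.

**Lemma 10** (Density of labels). *Condition on $(f,U)$. Restrict to the event that at least $j$ changes occur and the first $j$ have noise at most $\sigma z$. The resulting subprobability law of the first $j$ labels has density at most $\lambda^j$.*

*Proof.* Condition also on everything preceding $\varepsilon_t$, and let $h$ be the designated score. For $h<y\le f(x_t)+\sigma z$, the density of $y_t$ at $y$ is
$$H'(y-f(x_t))\,\mathbb P(y_t>y)\le\lambda\,\mathbb P(y_t>h).$$
So for any Borel set $S$, the probability of a change at $t$ with score in $S$ and noise at most $\sigma z$ is at most $\lambda|S|$ times the probability of a change at $t$.

Sum this inequality over the possible times of the $i$-th change. Given the history through the previous change, the $i$-th change has a prescribed address and slot, a score in $S$, and noise at most $\sigma z$ with probability at most $\lambda|S|$. Induction on $i$ completes the proof. □

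*Proof of Theorem 1.* Suppose $\mathcal E$ holds and $b_T>v$. Let $t$ be the first iteration with $b_t>v$, and let $j$ be its epoch.

All points evaluated before $t$ have value at most $v$. Lemma 9 gives $j-z\sqrt j\le Y$, so $j\le m-1$. The scores of these $j$ changes lie in $[-B,v+\sigma z]$, and each label has at most $k+mN$ possible addresses. The possible label sequences thus form a set $\mathcal Z_j$ of measure at most
$$\big(k(k+mN)(v+B+\sigma z)\big)^j.$$

A point of value above $v$ lies in the warm start or at an address of epoch $j$. Put $\Lambda=Y(k+mN)$, and note that $Y\ge z^2+1$. Lemma 10, Tonelli's theorem and (4) give
$$\begin{aligned}
\mathbb P(b_T>v,\ \mathcal E)&\le ke^{-v^2/(2\kappa^2)}+\sum_{0\le j\le m-1}\sum_\alpha\lambda^j\int_{\mathcal Z_j}\mathbb P\big(f(X(\zeta,\alpha;U))>v\big)\,d\zeta\\
&\le\big(k+mN\Lambda^{m-1}\big)e^{-v^2/(2\kappa^2)}\le\Lambda^me^{-v^2/(2\kappa^2)}.
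\end{aligned}$$
This proves (1).

Next take $\delta=1/\log T$ and $v=(1+\gamma)v_T$. Then $k\lambda\sim1/a_T$, $m\sim Y\sim v/a_T$, and $\log\Lambda\sim\log N$. The exponent in (1) equals
$$\frac v{2\kappa^2}\big((1+o(1))v_T-v\big)\to-\infty.$$

For the last claim, take $\delta=1/T$ and $v=Ck(\kappa^2/\sigma)\log^{3/2}T$. For large $T$ we have $Y\le6kv\sqrt{\log T}/\sigma$, $m\le5Y$, and $\Lambda\le T^7$. Thus $m\log\Lambda\le210v^2/(C\kappa^2)$, and $C=500$ suffices. □

### C.4. The critical step size

*Proof of Theorem 4, part 1.* Let $a=(1-\gamma)a_T$. By induction, exemplars in epoch $i$ have value at most $B+ia$. If the run has $j$ changes, then $b_T\le B+(j+1)a$.

Apply Lemma 9 with $\delta=1/\log T$. Since $k\lambda a\to1-\gamma$, with high probability
$$j-z\sqrt j\le(1-\gamma/2)j+2kz^2.$$
Hence $j=O(kz^2)$, and $b_T\le B+O(kz^2a_T)=O(\sqrt{\log T})$. □

For part 2, we show that the lowest archive score stays within reach of the best point in the pool.

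*Proof of Theorem 4, part 2.* Decreasing $a$ preserves Assumption 2, so let $a=(1+\gamma)a_T$. Put $a'=(1+\gamma/2)a_T$. Fix $\rho\in(0,c/2)$ so small that
$$\omega:=(1+\gamma/2)\sqrt{1-\rho}>1,$$
and let $u=\sigma\sqrt{2(1-\rho)\log T}$. Then $ka'=\omega\sigma^2/u$, and
$$\mathbb P\big(\varepsilon_t>u+o(\sqrt{\log T})\big)=T^{-1+\rho+o(1)}.\tag{5}$$

Let $h_t$ be the lowest score at the start of iteration $t$, and define the nondecreasing level
$$\ell_t=\max\{h_t,\ b_t+u\}.$$
Call $t$ *accurate* if $f(x_t)\ge b_t-(a-a')$, and a *peak* if $y_t>\ell_t$. Every peak is a change and has $\varepsilon_t>u$.

Let $\tau_1<\tau_2<\cdots$ be the peaks, with *excesses* $e_j=y_{\tau_j}-\ell_{\tau_j}$. Set
$$J=\lceil(\max f+B)/a'\rceil+2=T^{o(1)}.$$
Steps 1–3 establish events of high probability.

**Step 1: every iteration with $\varepsilon_t>u$ is accurate.** The expected number of inaccurate iterations is at most $R_{\mathrm{sel}}/(a-a')\le T^{1-c+o(1)}$. Accuracy is decided before the noise is drawn. By (5), the expected number of exceptions is at most $T^{\rho-c+o(1)}\to0$.

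**Step 2: the pool improves between peaks.** We claim that, for all $j<J$,
$$x_{\tau_j}\notin\mathcal A\ \text{ and }\ \tau_{j+1}\le T\quad\Longrightarrow\quad b_{\tau_{j+1}}\ge b_{\tau_j}+a'.\tag{6}$$
Let $n=\lceil T^{1-c/2}\rceil$ and $\tau=\tau_j$. We exclude two events.

- One of the $n$ iterations after $\tau$ has $\varepsilon_t>u-a'$. By (5), this has probability at most $T^{\rho-c/2+o(1)}$.
- The point $x_\tau\notin\mathcal A$ is displayed in all of the next $n$ calls, and none returns a value of at least $f(x_\tau)+a$. This has probability at most $(1-p)^n\le\exp(-T^{c/2})$.

The union of these events over $j<J$ has vanishing probability.

Suppose neither occurs, Step 1 holds, and (6) fails. For $\tau<t\le\min\{\tau+n,\tau_{j+1}\}$,
$$y_t\le b_t+u-a'<b_\tau+u\le\ell_\tau.$$
None of these iterations is a peak, so $\tau_{j+1}>\tau+n$. None evicts the entry $(x_\tau,y_\tau)$, since $y_\tau>\ell_\tau$. Some call therefore returns a value of at least $f(x_\tau)+a\ge b_\tau+a'$ before $\tau_{j+1}$, a contradiction.

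**Step 3: the excesses accumulate slowly.** Apply Lemma 8 with $u_t=\ell_t-f(x_t)\ge u$. By (3), $e_j\le\sigma^2\xi_j/u$, so
$$e_j-ka'\le(\sigma^2/u)(\xi_j-\omega).$$
Since $\omega>1$, there is a constant $s_0\in(0,1)$ with $\mathbb Ee^{s_0(\xi_1-\omega)}\le1$. A sum of the variables $\xi_l-\omega$ over a fixed interval thus exceeds $x$ with probability at most $e^{-s_0x}$.

A union bound over intervals shows that, with probability at least $1-1/\log T$,
$$\sum_{l=i}^j(e_l-ka')\le D:=\frac{\sigma^2\log(J^2\log T)}{s_0u}\tag{7}$$
for all $i\le j\le J$ with $\tau_j\le T$. Note that $D=o(\sqrt{\log T})$.

**Step 4: the level stays within reach.** Suppose Steps 1–3 hold and no point of $\mathcal A$ is evaluated. There are then fewer than $J$ peaks. Otherwise (6) would give $b_{\tau_J}\ge-B+(J-1)a'>\max f$.

We claim that, for all $t$,
$$\ell_t\le b_t+g,\qquad g:=u+2D+(k+1)a'.\tag{8}$$
This is immediate if $h_t\le b_t+u$. Otherwise, let $s<t$ be the last iteration with $h_s\le b_s+u$. It exists for large $T$, because all initial scores are at most $B\le b_1+u$.

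By (7), every excess is at most $D+ka'$. Just after iteration $s$, all scores are therefore at most
$$\ell_s+D+ka'=b_s+u+D+ka'.$$
Strictly between $s$ and $t$, the level equals the lowest score. Each change in that interval is thus a peak, and raises the sum of the scores by exactly its excess.

Suppose there are $i$ such changes. The lowest score is at most the average score, so (7) and (6) give
$$h_t\le b_s+u+D+ka'+ia'+D/k,\qquad b_t\ge b_s+(i-1)a'.$$
Subtracting proves (8).

**Step 5: conclusion.** On the event of Step 4, every iteration with $\varepsilon_t>g+a$ is accurate, and hence is a peak by (8). Fewer than $J$ such iterations can occur on that event.

Their number, however, is binomial with mean $T^{\rho+o(1)}$ by (5). It exceeds $J$ with high probability. So the event of Step 4 has vanishing probability. □

### C.5. Attaining the ceiling

*Proof of Theorem 2.* Fix a small $\beta\in(0,1/2)$. Take the additive instance with
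$$A=\lceil\log T\rceil,\qquad w=\Big\lfloor\frac{(1-\beta)\log N}{\log A}\Big\rfloor,\qquad M=\Big\lfloor(1-\beta)^6\frac{v_T}{a_T}\Big\rfloor,\qquad d=Mw.$$
It has $M$ blocks, $dA=T^{o(1)}$, and
$$\log|\mathcal X|=\big((1-\beta)^7+o(1)\big)\frac{v_T^2}{2\kappa^2}.$$
A union bound gives $\max f\le v_T=T^{o(1)}$ with high probability.

Let $\mathcal A$ be the set of words with no all-zero block. We check the remaining hypotheses of Theorem 4, part 2.

**Step size.** For each block, let $G=\sum_i\max_s\theta_{i,s}$, summed over its $w$ positions. Its mean is $(1+o(1))w\sqrt{2\log A}$, and it is $\sqrt w$-Lipschitz in $\theta$. For large $T$, Gaussian concentration gives
$$\mathbb P\big(G<(1-\beta)w\sqrt{2\log A}\big)\le e^{-\beta^2w\log A/4}=N^{-\Omega(1)}.$$
With high probability, none of the $M$ blocks is exceptional. Filling any all-zero block optimally then gains at least
$$(1-\beta)\kappa\sqrt{\frac{2w\log A}M}\ge(1-\beta)^2\kappa\sqrt{\frac{2\log N}M}\ge\frac{a_T}{1-\beta}\ge(1+\beta)a_T.$$

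**Step probability.** For a given exemplar outside $\mathcal A$, each proposal makes such a move with probability at least $1/(kMA^w)$. Since $A^w\le N^{1-\beta}$, for large $T$,
$$p\ge\frac12\min\Big\{1,\frac r{kMN^{1-\beta}}\Big\}\ge T^{-1+\beta/2}.$$

**Selection error.** Lemma 7 and (2) bound the Bayesian selection error by $T^{1/2+o(1)}$. By Markov's inequality, the selection error conditional on $f$ is at most $T^{3/4}$ with high probability.

**Value reached.** Conditional on any $f$ with these properties, Theorem 4 applies with $c=\beta/2$, and its error bounds are uniform. So a point of $\mathcal A$ is evaluated with high probability.

By induction, a proposal from epoch $j$ has at most $j+1$ nonzero blocks. At least $M-1$ changes have therefore occurred. Apply Lemma 9 with $\delta=1/\log T$. Since $M/z^2\to\infty$ and $z=o(v_T)$,
$$V_T\ge\frac{(1-o(1))M}{k\lambda}-\sigma z=\big((1-\beta)^6-o(1)\big)v_T$$
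with high probability. Choosing $\beta$ with $(1-\beta)^7>1-\gamma$ completes the proof. □

### C.6. Exact evaluations

*Proof of Corollary 3.* Reveal $W(x)$ when $x$ is first evaluated. It is then independent of the past. The run has the law of a run in the noisy model in which repeated observations are discarded and designate no slot. Theorem 1 bounds the values of $f$. The revealed values of $W$ have magnitude $O(\sqrt{\log T})=o(v_T)$ with high probability, which proves the upper bound.

For attainment, take the instance of Theorem 2 with horizon $T'=\lfloor T^{1/3}\rfloor$ and $r=1$. Its ceiling is $\Theta(v_T)$. Attach to each proposal a random tag that $f$ ignores, drawn from a finite set so large that all tags are distinct with high probability.

Divide the run into $T'$ phases of $T'^2$ iterations. In each phase, evaluate a known point until the last iteration, so that the archive stays fixed. The exemplars have at most $kMA^w\le T'^{\,1-\beta/2}$ possible mutants, and each is proposed with probability at least $1/(kMA^w)$ per call. By Chernoff and union bounds, with high probability each mutant appears at least $T'$ times in its phase. The zero word is a mutant in the first phase.

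The acquisition rule can now simulate the run of Theorem 2, performing one iteration per phase and always evaluating an unused tagged copy. These copies have independent values of $W$, which play the role of the noise. The best observed value is therefore $\Omega(v_T)$ with high probability. □

### C.7. Adding the latest point

*Proof of Proposition 5.* The expected number of iterations with $f(x_t)<b_t-a/2$ is at most $2R_{\mathrm{sel}}/a$.

Consider any other iteration $t<T$ with $x_t\notin\mathcal A$. The point $x_t$ is displayed in the next call, so $b_{t+1}\ge b_t+a/2$ with conditional probability at least $p$. The sequence $b_t$ is nondecreasing and rises by at most $\Delta$. The expected number of these iterations is thus at most $2\Delta/(ap)$. □

*Proof of Corollary 6.* By the law of large numbers, with high probability
$$\kappa\sqrt d/4\le\max f\le\Delta\le\kappa\sqrt d.\tag{9}$$

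For part 1, Theorem 1 gives $V_T\le C(\kappa^2/\sigma)c^{3/2}\sqrt d$. This is at most $\kappa\sqrt d/8$ for small $c$.

For the other parts, let $\mathcal A=\{x:f(x)\ge(1-\gamma)\max f\}$. The gap between a word and the optimum is a sum of at most $d$ single-site gains. So on (9), Assumption 2 holds with
$$a=\frac{\gamma\kappa}{4\sqrt d},\qquad p=\frac1{2(k+1)d}.$$
By Lemma 7 and (2), the Bayesian selection error is $O(\sqrt{dT}\log T)$.

In part 2, $d=T^{o(1)}$ and $a/a_T\to\infty$. The selection error conditional on $f$ is at most $T^{3/4}$ with high probability, so Theorem 4 applies.

In part 3, Proposition 5 bounds the expected number of evaluations outside $\mathcal A$, on the event (9), by
$$O\big(d\sqrt T\log T+d^2\big)=o(T).$$
Markov's inequality completes the proof. □
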